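# The Price of Credit Assignment in Stochastic Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic automatic differentiation (AD) turns a graph with sampling steps into a surrogate loss whose derivatives are unbiased estimates. To keep the variance low, each sampling step is credited only with the costs that it influences. However, on a graph with $m$ edges this can take order $m^2$ operations, while backpropagation takes $O(m)$. We study how much variance has to be paid to avoid this. We construct a surrogate loss of size $O(m+m^2/V^2)$ that is unbiased at every order and has first-order variance overhead $O(V)$. We prove that this trade-off is optimal up to $m^{o(1)}$, for every $V$, among subtraction-free rules. In this class, the price of linear size is therefore a factor $\sqrt m$ in variance. Furthermore, nonlinear control variates, several samples and bounded cancellation do not remove the obstacle. On some graphs, any such estimator either has nearly quadratic size or has essentially the variance of an estimator that ignores the graph.

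## 1 Introduction

AD is useful because a gradient costs only a constant multiple of the function itself [1]. Stochastic AD aims to offer the same service for expectations. The modeler writes a stochastic computation graph, the library builds a surrogate loss, and backpropagation does the rest [2]. DiCE [3] makes this work for derivatives of any order. *Storchastic* [4] adds general sampling schemes and any-order control variates.

All three frameworks reduce variance through *credit assignment*: the score of a stochastic node is multiplied only by the costs downstream of it. The algorithm of [2] contains an unanalyzed step that computes all downstream sums, while DiCE and *Storchastic* build a separate loss term for each cost node. Either approach can take quadratic time.

This expense looks avoidable, because an estimator does not need the exact sums. It may sample costs, include costs that a node does not influence, or subtract a learned control variate. We therefore ask whether some unbiased estimator combines the variance of DiCE with the running time of backpropagation.

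Our main contribution is a negative answer, with the optimal trade-off for rules that form nonnegative combinations of costs. Our results are the following:

1. We introduce a small any-order surrogate loss for arbitrary graphs, in Section 3.2.
2. We prove that its trade-off between size and variance is optimal among subtraction-free rules, in Section 3.3.
3. We prove an all-or-nothing theorem for nonlinear, multi-sample estimators with bounded cancellation, at first and second order, in Section 3.4.
4. We give a conditional lower bound for unrestricted single-run algorithms, in Section 3.5.

## 2 Background

Matrix norms $\|\cdot\|_1,\|\cdot\|_2$ and inner products $\langle\cdot,\cdot\rangle$ are entrywise. We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ for the all-ones matrix. Logarithms are natural.

### 2.1 Stochastic Computation Graphs

A *stochastic computation graph* (SCG) is a directed acyclic graph of deterministic nodes and stochastic nodes $X_1,X_2,\dots$. The parameters are sources, and the costs $C_1,\dots,C_k$ are sinks. The graph has $m$ edges, and we discard isolated nodes. The objective is $J=\mathbb E\sum_jC_j$.

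The *influence matrix* has $R_{ij}=1$ if there is a path from $X_i$ to $C_j$, and $R_{ij}=0$ otherwise. Let $|R|$ be its number of ones, and let $A_j=\{i:R_{ij}=1\}$.

Let $l_i$ be the log-probability of $X_i$ given its parents, and let $L_A=\sum_{i\in A}l_i$. With $\bot$ the stop-grad operator, MagicBox is $\square(x)=\exp(x-\bot(x))$. Theorem 1 of [3] says that the evaluated $n$-th derivative of

$$SL_{\rm DiCE}=\sum_j\square(L_{A_j})\,C_j$$

has expectation $\nabla^nJ$ for every $n\ge0$. As usual, we assume that differentiation and expectation commute.

### 2.2 Problem Statement

A *credit rule* is a random matrix $M$, drawn independently of the run of the graph. It gives the estimate

$$\sum_i\nabla l_i\sum_jM_{ij}C_j+\sum_j\nabla C_j .$$

The rule is *unbiased* if this has expectation $\nabla J$ for every choice of functions at the nodes. DiCE uses $M=R$. The *blind* rule $M=\mathbf 1$ is also unbiased, and takes linear time.

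Unbiasedness implies

$$\mathbb EM_{ij}=1\quad\text{whenever }R_{ij}=1.\tag{1}$$

To see this, let $X_i\in\{\pm1\}$ have mean $\theta_i$, copy it along a path to $C_j$, set the other costs to zero, and differentiate at $\theta_i=0$.

Costs are normally centred by baselines. If they are centred, uncorrelated and of unit variance, the credit $\sum_jM_{ij}C_j$ has variance $\mathbb E\sum_jM_{ij}^2$. We therefore define the *variance overhead* of a rule, relative to DiCE, as

$$\mathbb E\|M\|_2^2\,/\,|R| .$$

We want to know how much computation a given overhead requires.

### 2.3 Example: Shared Resources

Suppose that $k$ actions and $k$ costs each have $d$ attributes with values in $[q]$. For every choice of $r$ attributes and of their values there is a resource node. Each action feeds the resources that match its attributes, and each cost reads the resources that match its own. Then $R_{ij}=1$ exactly when action $i$ and cost $j$ agree on at least $r$ attributes.

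A backward sweep through this graph adds a cost once for every shared resource. It overcounts pairs that agree on more than $r$ attributes, so it violates (1). Such pairs can be a tiny fraction of the influential pairs. Nevertheless, we will show that they force every cheap subtraction-free rule to have the variance of the blind rule.

### 2.4 Formalizing the Size of a Surrogate Loss

A *linear circuit* is a directed acyclic graph with real edge weights, with designated sources indexed by $i$ and designated sinks indexed by $j$. It computes the matrix whose entry $M_{ij}$ is the sum, over paths from $i$ to $j$, of the product of the weights. Its size is its number of edges. We write $\widehat M$ for the matrix it computes when all weights are replaced by their absolute values.

The *size* of a credit rule is the expected size of the circuit computing $M$. The rule is *subtraction-free* if all weights are nonnegative. The circuit may have any depth and need not resemble the SCG. Subtracting a baseline from each cost beforehand is allowed.

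More generally, a *program* is a sequence of inputs and gates, where each gate is a $C^2$ function of at most two earlier values. Its size is the number of inputs and gates. Stop-grad is implemented by a second copy of the program with frozen parameters, which at most doubles the size. For a program of size $s$, the chain rule computes any block $D$ of mixed second derivatives by a linear circuit of size at most $8s$ (Appendix A). This circuit defines $\widehat D$.

## 3 The Price of Credit Assignment

We first list the requirements that are in conflict. We then give the upper bound and three lower bounds. All proofs are in the appendices.

### 3.1 Requirements

A stochastic counterpart of backpropagation should meet three requirements.

1. It should be unbiased, whatever functions the modeler places at the nodes.
2. Its size should be nearly linear in the size of the graph.
3. Its variance should be comparable to that of DiCE.

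DiCE meets Requirements 1 and 3. The blind rule meets Requirements 1 and 2.

### 3.2 The Two-Coin Surrogate Loss

A node that influences many costs loses little by being blind. A node that influences few costs can afford to list a sample of them. Two coin flips per cost suffice to exploit this.

**Algorithm 1** (with parameter $1\le V\le k$).

1. Mark each cost independently with probability $V/k$.
2. By one backward search, find the set $H$ consisting of the marked costs and their ancestors.
3. Independently draw $\zeta_j\sim{\rm Bernoulli}(1/V)$ for each cost.
4. For each $j$ with $\zeta_j=1$, find $A_j\setminus H$ by a backward search from $C_j$ that never enters $H$.
5. With $L_H$ the sum of log-probabilities of the stochastic nodes in $H$, return

$$SL=\square(L_H)\sum_j\Big[1+V\zeta_j\big(\square(L_{A_j\setminus H})-1\big)\Big]C_j .\tag{2}$$

**Theorem 1.** *On every SCG, the derivatives of (2) are unbiased at every order. The loss is built in expected time $O(m+mk/V^2)$ and adds that many gates. Its first-order credit rule is subtraction-free, has size $O(m+mk/V^2)$, and satisfies, for every $i$,*

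$$\mathbb E\sum_jM_{ij}^2\le 2V\sum_jR_{ij}.$$

Since $k\le m$, linear size is possible with overhead $O(\sqrt m)$.

### 3.3 Optimality

Algorithm 1 shares almost no computation between nodes, so one might expect a carefully designed circuit to do much better. Our main result rules this out.

**Theorem 2.** *For every $\varepsilon>0$, all sufficiently large $m$ and all $1\le V\le\sqrt m$, there is an SCG with at most $m$ edges on which every unbiased subtraction-free credit rule with variance overhead at most $V$ has size at least*

$$m^{2-\varepsilon}/V^2 .$$

Thus the worst-case size needed for overhead $V$ is $m^{2-o(1)}/V^2$ throughout this range. At size $m^{1+o(1)}$, the optimal worst-case overhead is $m^{1/2\pm o(1)}$. The lower bound allows unlimited time for designing the circuit.

The proof, in Appendix C, uses the example of Section 2.3. Let $\Gamma(a)$ be the average credit on pairs that agree on $a$ randomly chosen attributes. Unbiasedness gives $\Gamma(r)\approx\Gamma(r+1)\approx1$. We show that $\Gamma$ is approximately convex for every small circuit. It follows that $\Gamma(0)$, the average credit over *all* pairs, is at least about 1.

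### 3.4 Control Variates, Multiple Samples and Higher Orders

*Storchastic* allows more than credit rules. An estimator may evaluate several correlated samples, compare them through a leave-one-out baseline [5], or pass the costs through a nonlinear control variate. We next allow all of these.

Consider graphs with independent stochastic nodes $X_i,Y_j\in\{\pm1\}$, for $i,j\in[k]$, whose means are the parameters $\theta_i,\phi_j$. The node $Y_j$ feeds only $C_j$, and $R$ describes the influence of the $X_i$. Thus $C_j=f_j(x_{A_j},y_j)$ for an arbitrary function $f_j$. Derivatives are taken at $\theta=\phi=0$.

An *$N$-run estimator* knows the graph, observes all costs at $N$ configurations of its choice, and differentiates a program $SL$. It may be randomized. We consider two settings.

- **First order.** The target is $\nabla_\theta J$. The configurations and the program are chosen before any cost is seen, and the distinct cost evaluations are inputs to the program. Let $D^\tau$ be the block of mixed derivatives of $SL$ with respect to $\theta$ and the evaluations that are new in run $\tau$. We test the estimator on functions $f_j$ whose values are independent standard Gaussians.

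- **Second order.** The target is $\nabla_\theta\nabla_\phi J$, the block used in opponent shaping [6]. The configurations may be chosen adaptively. The program may be chosen *after* all runs, using unlimited computation. Let every $D^\tau$ be $\nabla_\theta\nabla_\phi SL$. We test the estimator on functions $f_j$ whose values are independent random signs.

The *variance* is the mean squared error, summed over entries and averaged over the test functions. The *size* is the expected size of the program. The estimator has *magnitude* at most $\kappa$ if

$$\mathbb E\|\widehat{D^\tau}\|_2^2\le\kappa^2k^2\quad\text{for all }\tau .$$

This permits subtraction, but limits how large the cancelling terms can be.

Averaging DiCE over $N$ runs gives variance at most $|R|/N$. Averaging the blind loss, which credits every $X_i$ with every cost, gives variance at most $k^2/N$ and size $O(Nk)$. Both have magnitude at most 1.

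**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every square $k\ge4$ and every $0<\delta<1/2$, there is an SCG with at most $12k$ edges and $|R|\le\delta k^2$ such that, in both settings, every unbiased $N$-run estimator with magnitude at most $\kappa\ge1$ and variance at most $(1-\delta)k^2/N$ has size at least*

$$c\left(\frac{\delta^4}{N\kappa}\right)^{12}\frac{k^2}{\log^4k}.$$

For example, take $\delta=0.01$ and $N,\kappa=k^{o(1)}$. DiCE removes 99% of the blind variance $k^2/N$, but removing even 1% requires size $k^{2-o(1)}$. Taking $\delta=k^{-1/48+o(1)}$ shows that nearly linear size forces a polynomial loss in variance. In the second-order setting the test costs are bounded, so the conclusion also applies to the worst-case variance over costs in $[-1,1]$.

### 3.5 Unrestricted Algorithms

If Requirement 3 is imposed on every instance, we can drop all restrictions on the computation, at the price of a complexity assumption. The Orthogonal Vectors problem asks whether two lists of $k$ Boolean vectors of dimension $d$ contain an orthogonal pair.

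**Proposition 1.** *Suppose an algorithm receives the graph and one run, and returns an unbiased gradient estimate in time $T(m)\ge m$. Suppose that, for all cost functions, the variance of each coordinate is at most $V\ge1$ times that of DiCE. Then Orthogonal Vectors can be solved in randomized time $O(V\log k)\cdot T(O(kd))$.*

If that problem requires time $k^{2-o(1)}$ for some $d=k^{o(1)}$, as conjectured, then no such algorithm has $VT(m)=O(m^{2-\varepsilon})$.

## 4 Related Work

Credit assignment in SCGs was formalized in [2] and extended to any order in [3, 4, 7]. Critics and baselines for general graphs are studied in [8], and variance-optimal control variates in [9]. ADEV [10] and GradInf [11] construct estimators for probabilistic programs. We know of no earlier trade-off between the size and the variance of credit assignment.

The closest lower bounds concern *exact* downstream sums. Find et al. [12] construct graphs of size $O(k)$ whose reachability matrix requires $\Omega(k^{3/2}/\log^2k)$ additions. Their matrix has constant density, so the blind rule already has constant overhead on it. Our bounds must instead cover every random matrix whose mean agrees with $R$ on its ones. Conditional hardness of exact counting is shown in [12, 13], and Proposition 1 adapts that reduction to estimators. Cohen [14] estimates nonnegative downstream sums to small relative error in nearly linear time. For centred costs, the resulting error scales with the sum of their absolute values, which can be far larger than the credit itself.

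Several ingredients have antecedents. Separating a circuit into large and small rectangles is the method of Nechiporuk, Mehlhorn and Pippenger; see [15]. Lemma 1 is a weighted and blockwise form of it. Comparing intersection sizes inside rectangles comes from lower bounds for set disjointness [16, 17]. Locally random matrices built from small tables appear in [12], and our grouping of indices is a sunflower argument [18]. Miller [19] proved complexity lower bounds under numerical stability requirements.

## 5 Conclusion

We studied whether credit assignment can be done at the cost of backpropagation. For subtraction-free rules, the optimal worst-case trade-off is size $m^{2-o(1)}/V^2$ for variance overhead $V$, and a simple any-order surrogate loss attains it. For nonlinear estimators with few samples and bounded cancellation, any fixed improvement over blind credit assignment can require nearly quadratic size.

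We have not determined the exact exponent when subtraction is allowed. At first order and nearly linear size, our results place the exponent of the overhead between $1/48$ and $1/2$. For unbounded cancellation we have only Proposition 1. Chains and trees admit exact credit assignment in linear time, and it would be useful to characterize the graphs that do.

## A Linear circuits

### A.1 The circuit of a derivative block

Let $g_\nu$ be the function at gate $\nu$ of a program, and let $\bar\nu$ be its adjoint, the derivative of the output with respect to the value of that gate. For inputs $a,b$, the chain rule gives

$$\partial_a\partial_b SL=\sum_\nu\bar\nu\sum_{\mu,\mu'\in{\rm pa}(\nu)}(\partial_\mu\partial_{\mu'}g_\nu)\,(\partial_a\mu)(\partial_b\mu').$$

Make two copies $\nu^+,\nu^-$ of every node. For each parent $\mu$ of $\nu$, add edges $\mu^+\to\nu^+$ and $\nu^-\to\mu^-$ of weight $\partial_\mu g_\nu$. For each ordered pair of parents, add an edge $\mu^+\to\mu'^-$ of weight $\bar\nu\,\partial_\mu\partial_{\mu'}g_\nu$. The path sum from $a^+$ to $b^-$ is the expression above, and each gate contributes at most eight edges.

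### A.2 Decomposition

For an integer $K\ge2$, call a vector $u$ *$K$-spread* if $\|u\|_\infty\le\|u\|_1/K$. We use two elementary facts.

- A $K$-spread vector with $\|u\|_1=1$ is a convex combination of vectors with exactly $K$ nonzero entries, each equal to $\pm1/K$ with the sign of $u$. Indeed, the vertices of $\{p:0\le p_i\le1/K,\ \sum p_i=1\}$ are the uniform distributions on $K$-sets.
- Every vector $z$ can be *split* as $z=\sigma+\rho$, where $\sigma$ is $K$-spread, $\rho$ has fewer than $K$ nonzero entries, and $|z|=|\sigma|+|\rho|$ entrywise. To obtain $\sigma$, clip $z$ at its $K$-th largest absolute value, taken to be zero if there is none.

A *block system* is a family of rectangles with pairwise disjoint row sets and pairwise disjoint column sets.

**Lemma 1.** *Let a linear circuit of size $s$ compute $M$, and fix a block system. The restriction of $M$ to the blocks equals $\sum_tu_tv_t^\top+M'$, where each $u_tv_t^\top$ is supported in one block, all $u_t,v_t$ are $K$-spread, and*

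$$\sum_t\|u_t\|_1\|v_t\|_1\le\|\widehat M\|_1,\qquad\|M'\|_1\le K\sqrt s\,\|\widehat M\|_2 .$$

*If the weights are nonnegative, so are $u_t$, $v_t$ and $M'$.*

*Proof.* Discard rows and columns that belong to no block. We process the nodes in topological order and define vectors $\sigma_\nu,\rho_\nu$ indexed by rows.

At source $i$, let $\rho_\nu$ be the $i$-th unit vector and let $\sigma_\nu=0$. At any other node, with in-degree $d_\nu$ and incoming weights $w_{\mu\nu}$, form

$$z_\nu=\sum_\mu w_{\mu\nu}\rho_\mu .$$

If $\nu$ is a designated sink, put $\sigma_\nu=z_\nu$ and $\rho_\nu=0$. Otherwise split $z_\nu=\sigma_\nu+\rho_\nu$ separately in each block. Then $\sigma_\nu$ has at most $Kd_\nu$ nonzero entries per block.

Let $P(\mu,\nu)$ be the path sum from $\mu$ to $\nu$, with $P(\nu,\nu)=1$. Let $\alpha_\nu$ be the vector of path sums from the sources to $\nu$. Hats denote the same quantities for absolute weights. Induction along the order gives

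$$\alpha_\nu=\rho_\nu+\sum_\mu\sigma_\mu P(\mu,\nu),\qquad\widehat\alpha_\nu\ge|\rho_\nu|+\sum_\mu|\sigma_\mu|\widehat P(\mu,\nu).$$

Let $\beta_\nu$ be the vector of path sums from $\nu$ to the sinks. Applying these relations at the sinks yields

$$M=\sum_\nu\sigma_\nu\beta_\nu^\top,\qquad\sum_\nu|\sigma_\nu||\beta_\nu|^\top\le\widehat M .\tag{3}$$

Split $\beta_\nu=\beta'_\nu+\beta''_\nu$ in each block into its spread part and its sparse part. At a designated sink, $\beta_\nu$ is a unit vector, so $\beta'_\nu=0$. The restrictions of $\sigma_\nu\beta_\nu'^\top$ to single blocks are therefore products of spread vectors. We take these as the $u_tv_t^\top$, and (3) gives the first bound.

Let $M'$ be the restriction of $\sum_\nu\sigma_\nu\beta_\nu''^\top$ to the blocks. Apply Cauchy–Schwarz within each block, then across blocks, and then across nodes:

$$\|M'\|_1\le\sum_\nu K\sqrt{d_\nu}\,\|\sigma_\nu\|_2\|\beta_\nu\|_2\le K\sqrt s\,\Big(\sum_\nu\big\||\sigma_\nu||\beta_\nu|^\top\big\|_2^2\Big)^{1/2}.$$

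The squared norm is superadditive on nonnegative matrices. By (3), the last factor is at most $\|\widehat M\|_2$. ∎

The bound on $M'$ does not depend on the number of blocks. A gate can serve many blocks at once, but then it also creates entries between the blocks, and these are charged to $\|\widehat M\|_2$.

## B Proof of Theorem 1

**Unbiasedness.** Fix $H$ and average (2) over the $\zeta_j$. Since $\square(a)\square(b)$ and $\square(a+b)$ have the same evaluated derivatives [4], the result is equivalent to $\sum_j\square(L_{H\cup A_j})C_j$. The set $H$ is closed under taking ancestors. Hence this is the DiCE loss of the graph obtained by adding an unused edge from every stochastic node of $H$ to every cost. It is therefore unbiased at every order.

**Size.** A path that starts outside $H$ never enters $H$, so step 4 finds all of $A_j\setminus H$. A node that reaches $t$ costs is visited in step 4 an expected number of times equal to

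$$(1-V/k)^t\,t/V\le k/V^2 .$$

Each visit takes time proportional to one plus the in-degree. Summing over nodes gives $O(mk/V^2)$, and the other steps take time $O(m)$.

**Variance.** Differentiating (2) once gives $M_{ij}=1$ if $X_i\in H$, and $M_{ij}=V\zeta_jR_{ij}$ otherwise. One node for the total cost and one edge per listed pair compute this matrix with nonnegative weights. Let $t_i=\sum_jR_{ij}$. Since $\Pr(X_i\in H)\le t_iV/k$,

$$\mathbb E\sum_jM_{ij}^2\le(t_iV/k)\,k+Vt_i=2Vt_i .\qquad∎$$

## C Proof of Theorem 2

### C.1 The graph

Fix an integer $r\ge\max(2,5/\varepsilon)$, and put

$$k=\Big\lfloor \frac m{\log^{7r}m}\Big\rfloor,\qquad\eta=\frac1{\log k},\qquad d=\lceil\log^6k\rceil,\qquad q=\lceil d(16V)^{1/r}\rceil,$$

$$K_0=\lceil4q/\eta^4\rceil,\qquad K=\lceil qK_0/\eta\rceil .$$

All asymptotics are for $m\to\infty$, uniformly in $V$. For large $m$,

$$16Vd^r\le q^r\le16V(2d)^r\le k.\tag{4}$$

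Use the graph of Section 2.3, with independent uniform attributes $h_b(i)\in[q]$ for actions and $h'_b(j)\in[q]$ for costs, where $b\in[d]$. Including one parameter per action, it has at most $(2d^r+1)k\le m$ edges.

For a tuple $I\in[d]^a$ with distinct entries, let $B_I$ be the 0/1 matrix of pairs that agree on all attributes in $I$. Its support is a block system, with one block for each value of these attributes. Put $B_I=0$ if $I$ has a repeated entry, and $B_\emptyset=\mathbf 1$. Averages over attributes, tuples and values are uniform.

**Lemma 2.** *The attributes can be chosen so that the following hold.*

(a) *For every $K_0$-spread probability vector $u$ on the rows, the function $U(b,z)=q\,u\{i:h_b(i)=z\}$ satisfies $|U-1|\le\eta$ on at least a fraction $1-\eta$ of $[d]\times[q]$. The same holds for the columns.*

(b) *For $a\in\{r,r+1\}$, we have $q^ak^{-2}\,\mathbb E_{I\in[d]^a}\|B_I\|_1=1+o(1)$.*

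*Proof.* Part (a) is the standard fact that a random function is an extractor. Let $u$ be uniform on a $K_0$-set $P$. Then

$$\mathbb E_{b,z}|U-1|=\max_{\chi:[d]\times[q]\to\{\pm1\}}\ \frac1{dK_0}\sum_{b}\sum_{i\in P}\big(\chi(b,h_b(i))-\mathbb E_z\chi(b,z)\big).$$

By Hoeffding's inequality and a union bound, this exceeds $\eta^2$ for some $P$ with probability at most

$$k^{K_0}\,2^{dq}\exp(-\eta^4dK_0/2)=o(1).$$

Convexity extends the bound $\eta^2$ to all $K_0$-spread probability vectors. Markov's inequality then gives (a).

For (b), the entries of $B_I$ are pairwise independent with mean $q^{-a}$ when $I$ has distinct entries. The quantity in (b) therefore has mean $1-O(r^2/d)$. Its standard deviation is at most $q^{a/2}/k\le k^{-1/4}$, by (4). Apply Chebyshev's inequality. ∎

Fix such attributes. Since $R\le\sum_{I\in[d]^r}B_I$, part (b) and (4) give

$$V|R|\le 2Vd^rk^2/q^r\le k^2/8 .\tag{5}$$

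### C.2 Convexity on spread rectangles

For a tuple $I$ of length at most $r-1$, define

$$W_I=(2-14\eta)\,q\,\mathbb E_bB_{(I,b)}-(1+7\eta)B_I-q^2\,\mathbb E_{b,b'}B_{(I,b,b')} .$$

This matrix is supported on the blocks of $B_I$, and its entries are at most $2q$.

**Lemma 3.** *If $u,v$ are nonnegative and $K$-spread, and $uv^\top$ is supported in one block of $B_I$, then $u^\top W_Iv\le0$.*

*Proof.* Normalize $u,v$ to be probability vectors, and define $U,U'$ from them as in Lemma 2. Let $\omega=(b,z)$ and $\omega'=(b',z')$ be independent and uniform.

Put $F(\omega)=U(\omega)U'(\omega)$ if $b\notin I$. If $b,b'$ are distinct and outside $I$, put

$$F(\omega,\omega')=q^4\,u\{h_b=z,\ h_{b'}=z'\}\;v\{h'_b=z,\ h'_{b'}=z'\}.$$

In all other cases these functions are zero. Then

$$u^\top W_Iv=(2-14\eta)\,\mathbb EF(\omega)-(1+7\eta)-\mathbb EF(\omega,\omega').$$

Let $T(\omega)$ be the indicator that $U(\omega)$ and $U'(\omega)$ are both within $\eta$ of 1. By Lemma 2, $\mathbb ET\ge1-2\eta$. Call $\omega$ *thick* if $U(\omega),U'(\omega)\ge\eta$. Since $\mathbb EU=\mathbb EU'=1$, the remaining $\omega$ contribute at most $2\eta$ to $\mathbb EF(\omega)$.

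Fix a thick $\omega$ with $b\notin I$. Condition $u$ on $h_b=z$ and $v$ on $h'_b=z$. The conditioned vectors have entries at most $q/(\eta K)\le1/K_0$, so Lemma 2 applies to their functions $U_\omega,U'_\omega$. For $b'$ outside $I$ and different from $b$,

$$F(\omega,\omega')=F(\omega)\,U_\omega(\omega')\,U'_\omega(\omega').$$

With probability at least $1-4\eta-r/d\ge1-5\eta$ over $\omega'$, this identity applies, both of its last two factors are at least $1-\eta$, and $T(\omega')=1$. Hence

$$\mathbb E_{\omega'}\big[F(\omega,\omega')T(\omega')\big]\ge(1-7\eta)F(\omega).$$

Finally, use $1\ge T(\omega)+T(\omega')-T(\omega)T(\omega')$ and the symmetry of $F(\omega,\omega')$:

$$\begin{aligned}\mathbb EF(\omega,\omega')&\ge\mathbb E\big[F(\omega,\omega')\,T(\omega')\,(2-T(\omega))\big]\\&\ge(1-7\eta)\big(2\,\mathbb EF(\omega)-4\eta-(1+\eta)^2\big)\\&\ge(2-14\eta)\,\mathbb EF(\omega)-(1+7\eta).\qquad∎\end{aligned}$$

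### C.3 Completing the proof

Let $M$ be an unbiased subtraction-free rule of size $S$ with $\mathbb E\|M\|_2^2\le V|R|$. Define

$$\Gamma(a)=q^ak^{-2}\,\mathbb E_{I\in[d]^a}\langle B_I,\mathbb EM\rangle\ \ge0 .$$

For $a\ge r$, the support of $B_I$ lies in that of $R$. By (1) and Lemma 2(b), both $\Gamma(r)$ and $\Gamma(r+1)$ are $1+o(1)$. By Cauchy–Schwarz and (5),

$$\Gamma(0)\le(\mathbb E\|M\|_2^2)^{1/2}/k\le8^{-1/2}.\tag{6}$$

Apply Lemma 1 to a realization of the circuit, of size $s$, with the blocks of $B_I$. Here $\widehat M=M$. Lemma 3 disposes of the spread terms, so

$$\langle W_I,M\rangle\le2q\|M'\|_1\le2qK\sqrt s\,\|M\|_2 .$$

This also holds when $I$ has a repeated entry, since then $W_I=0$. Average over $I\in[d]^a$ and over the rule, and multiply by $q^a/k^2$. For $0\le a\le r-1$, Cauchy–Schwarz and (5) give

$$(2-14\eta)\Gamma(a+1)-(1+7\eta)\Gamma(a)-\Gamma(a+2)\le\gamma,\qquad\gamma:=q^rK\sqrt S/k .$$

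Suppose that $\gamma\le\eta$. Let $\Phi=\max_{a\le r+1}\Gamma(a)$, so that $\Phi\ge1-o(1)$. Every second difference of $\Gamma$ is at least $-\eta-21\eta\Phi=-o(\Phi)$. The last first difference, $\Gamma(r+1)-\Gamma(r)$, is $o(1)$. Since $r$ is fixed, every first difference is at most $o(\Phi)$. Thus $\Gamma(0)\ge\Phi-o(\Phi)\ge1-o(1)$, contradicting (6).

Therefore $S\ge\eta^2k^2/(q^{2r}K^2)$. Up to powers of $\log k$, (4) bounds $q^r$ by $V$ and $K$ by $k^{2/r}$. So

$$S\ge m^{2-4/r-o(1)}/V^2\ge m^{2-\varepsilon}/V^2 .\qquad∎$$

## D Proof of Theorem 3

### D.1 The graph

Write $k=q^2$ and identify $[k]$ with $\mathbb Z_q^2$. Define $h_1(a,a')=a$, $h_2(a,a')=a'$ and $h_3(a,a')=a+a'$. Any two of these values determine the index.

Let $\lambda=\delta/6$, and let $G_1,G_2,G_3$ be $q\times q$ tables of independent ${\rm Bernoulli}(\lambda)$ entries. For $b\in[3]$ and $z\in\mathbb Z_q$, create deterministic nodes $P_{b,z}$ and $Q_{b,z}$, with edges

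$$X_i\to P_{b,h_b(i)},\qquad P_{b,z}\to Q_{b,z'}\ \text{ if }G_b(z,z')=1,\qquad Q_{b,h_b(j)}\to C_j .$$

With the edges $\theta_i\to X_i$ and $\phi_j\to Y_j\to C_j$, there are at most $12k$ edges. Let each $P$ node sum $2^iX_i$ over its parents, and let each $Q$ node sum its parents. The parents of $C_j$ then determine $(x_{A_j},y_j)$, so every function $f_j$ can occur.

Define

$$W_{ij}=\prod_{b=1}^3\big(\lambda-G_b(h_b(i),h_b(j))\big).$$

Then $|W_{ij}|\le1$, and $W_{ij}=\lambda^3$ whenever $R_{ij}=0$.

**Lemma 4.** *The tables can be chosen so that $|R|\le\delta k^2$ and the following holds for every $0<\epsilon<1$. With $L=\lceil2\log(2k)/\epsilon^2\rceil$ and $K=\lceil3L^2/\epsilon\rceil$, all $K$-spread vectors $u,v$ satisfy*

$$|u^\top Wv|\le3\epsilon\|u\|_1\|v\|_1 .$$

*Proof.* We have $\mathbb E|R|\le3\lambda k^2$, so $|R|\le\delta k^2$ with probability at least $1/2$.

Call a set of indices *good* if at least two of $h_1,h_2,h_3$ are injective on it. Every set of $3L^2$ indices contains a good $L$-set. Indeed, if $L$ indices share a value of one $h_b$, the other two maps are injective on them. Otherwise each index shares a value with fewer than $3L$ indices, and a greedy choice gives $L$ indices on which all three maps are injective.

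For two good $L$-sets, some $h_b$ is injective on both. Conditional on the other two tables, the $L^2$ corresponding entries of $W$ are independent and centred, and each has range at most 1. Give the rows and columns arbitrary signs. By Hoeffding's inequality, the signed sum exceeds $L^2\sqrt{2\log(2k)/L}$ in absolute value with probability at most $2(2k)^{-4L}$.

There are at most $(2k)^{2L}$ choices of sets and signs. Summed over all $L\ge1$, the failure probability is less than $1/2$. Fix tables for which none of these events occurs and $|R|\le\delta k^2$.

By convexity it suffices to treat $u,v$ with $K$ nonzero entries $\pm1/K$. Remove good $L$-sets from each support until fewer than $3L^2\le\epsilon K$ indices remain. Pairs of good sets contribute at most $\epsilon$ to $|u^\top Wv|$. The remaining entries contribute at most $2\epsilon$. ∎

### D.2 From an estimator to a credit matrix

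**Lemma 5.** *In either setting, an unbiased $N$-run estimator with finite magnitude and finite variance $v$ determines a matrix $\overline M$ such that:*

(a) *$\overline M_{ij}=1$ whenever $R_{ij}=1$;*

(b) *$\|\overline M\|_2^2\le N(v+k)$;*

(c) *$\overline M=\sum_{\tau=1}^N\mathbb EM^\tau$, where $M^\tau$ is $D^\tau$ with its rows and columns multiplied by numbers in $\{0,\pm1\}$.*

*Proof.* Let $(x^\tau,y^\tau)$ be the configuration in run $\tau$. Let $\xi_j^\tau$ be the value of $C_j$ in that run if its argument $(x^\tau_{A_j},y_j^\tau)$ has not occurred before, and zero otherwise.

The function $f_j$ has $n_j=2^{|A_j|+1}$ independent values, and each of its Fourier coefficients has variance $1/n_j$. In both settings, the true derivative thus has expected squared norm $\sum_j|A_j|/n_j\le k$. So the estimate has second moment at most $v+k$.

*First order.* Let $g$ be the estimate, and put

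$$Z_{ij}=\sum_\tau x_i^\tau\xi_j^\tau,\qquad\overline M_{ij}=\mathbb E[g_iZ_{ij}].$$

If $R_{ij}=1$, let $\Lambda_{ij}$ be the sum of $x_if_j(x_{A_j},y_j)$ over all $n_j$ arguments. Unbiasedness says that

$$\mathbb E[g_i\mid f]=\sum_{j':R_{ij'}=1}\Lambda_{ij'}/n_{j'} .$$

The summands are independent and centred, and $\mathbb E\Lambda_{ij}^2=n_j$. Hence $\mathbb E[g_i\Lambda_{ij}]=1$. Given the estimator's randomness and observations, the unobserved values of $f_j$ are still centred, so $\Lambda_{ij}$ has conditional mean $Z_{ij}$. This proves (a).

For fixed $i$, the variables $Z_{ij}$ are orthogonal and have second moment at most $N$. Bessel's inequality gives $\sum_j\overline M_{ij}^2\le N\,\mathbb Eg_i^2$, which proves (b).

Conditional on the configurations and the program, the new evaluations are independent Gaussians, and $g_i$ is a $C^1$ function of them. Its derivatives are integrable because the magnitude is finite. Gaussian integration by parts gives

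$$\mathbb E[g_ix_i^\tau\xi_j^\tau]=\mathbb E[x_i^\tau D_{ij}^\tau],$$

where columns for repeated evaluations are zero. This proves (c).

*Second order.* Let $D$ be the estimate, and put

$$Z_{ij}=\sum_\tau x_i^\tau y_j^\tau\xi_j^\tau,\qquad\overline M_{ij}=\mathbb E[D_{ij}Z_{ij}].$$

Part (c) holds by definition. If $R_{ij}=1$, define $\Lambda_{ij}$ with $x_iy_j$ in place of $x_i$. Then $\mathbb E[D_{ij}\mid f]=\Lambda_{ij}/n_j$, and the argument for (a) is unchanged, because unobserved values stay centred under adaptive queries. Finally, $Z_{ij}$ is a sum of $N$ martingale differences bounded by 1. Hence $\overline M_{ij}^2\le N\,\mathbb ED_{ij}^2$, which proves (b). ∎

### D.3 Completing the proof

Let $S$ be the size of the estimator. Put $\epsilon=\lambda^3\delta/(48N\kappa)$, and take $K$ from Lemma 4. We show that

$$S\ge\epsilon^2k^2/K^2 .\tag{7}$$

This proves the theorem, because $K=O(\epsilon^{-5}\log^2k)$.

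Since $S\ge1$, we may assume $K\le k$. Then the all-ones vector is $K$-spread. Also $k\ge1/\epsilon$, so $N\le\delta k/2$. Lemma 5(b) gives $\|\overline M\|_2^2\le(1-\delta/2)k^2$, and hence

$$\sum_{ij}(1-\overline M_{ij})\ge\delta k^2/4 .$$

By Lemma 5(a), the matrix $\mathbf 1-\overline M$ is supported on the zeros of $R$, where $W=\lambda^3$. Therefore

$$\langle W,\mathbf 1-\overline M\rangle\ge\lambda^3\delta k^2/4=12\epsilon N\kappa k^2 .\tag{8}$$

For a program of size $s$, each $M^\tau$ has a circuit of size at most $8s$ with $\widehat{M^\tau}\le\widehat{D^\tau}$. Apply Lemma 1 with a single block, and then Lemma 4:

$$|\langle W,M^\tau\rangle|\le3\epsilon\|\widehat{D^\tau}\|_1+K\sqrt{8s}\,\|\widehat{D^\tau}\|_2 .$$

Take expectations, using $\|\cdot\|_1\le k\|\cdot\|_2$ and Cauchy–Schwarz, and sum over $\tau$. Lemma 4 also gives $|\langle W,\mathbf 1\rangle|\le3\epsilon k^2$. Thus

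$$\langle W,\mathbf 1-\overline M\rangle\le6\epsilon N\kappa k^2+N\kappa kK\sqrt{8S}.$$

Comparing with (8) gives $K\sqrt{8S}\ge6\epsilon k$, which implies (7). ∎

## E Proof of Proposition 1

Let the $X_i\in\{\pm1\}$ be independent with means $\theta_i$, and differentiate at $\theta=0$. For a constant cost vector $c$, put $Q_i=\sum_jR_{ij}c_j$. The true gradient is zero, and DiCE has variance $Q_i^2$ in coordinate $i$. So the estimate satisfies $\mathbb Eg_i^2\le VQ_i^2$. In particular, $g_i=0$ almost surely if $Q_i=0$.

Let $c^0$ be $c$ with the costs downstream of $X_i$ set to zero. Consider the instance with costs $c$ when $X_i=1$ and $c^0$ otherwise. Its derivative in $\theta_i$ is $Q_i/2$. When $X_i=-1$, the algorithm sees a run of the constant instance $c^0$, so it returns $g_i=0$. When $X_i=1$, it sees a run of the constant instance $c$. On that constant instance we therefore have $\mathbb E[g_i1_{X_i=1}]=Q_i/2$. By Cauchy–Schwarz,

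$$\Pr(g_i\ne0)\ge\frac1{4V}\quad\text{whenever }Q_i\ne0 .$$

Given two lists of vectors, create one node per coordinate. Connect $X_i$ to the coordinates in the support of the $i$-th vector of the first list. Connect the coordinates in the support of the $j$-th vector of the second list to a cost equal to 1. Add one cost equal to $-k$ that is influenced by every $X_i$.

Then $-Q_i$ is the number of vectors in the second list that are orthogonal to vector $i$ of the first. Thus $O(V\log k)$ independent runs decide, with high probability, whether an orthogonal pair exists. ∎
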